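\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ind}{\mathsf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Sharp Rates for Regret Matching with Inertia\\ against Slowly Reacting Opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-4em}

\begin{abstract}
We study the regret matching procedure of Hart and Mas-Colell (2000), in which a player leaves her last action with probabilities proportional to her conditional regrets. The procedure fails against arbitrary opponents. Cahn (2004) proved that its regret does vanish when the influence of any single action on the opponents fades with time. We determine how fast it vanishes. If that influence is $O(t^{-\alpha})$ at time $t$ and the player has at least three actions, the worst-case root-mean-square regret after $T$ rounds has order $T^{-\rho(\alpha)}$, where
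$$\rho(\alpha)=\min\{\alpha/4,\ (2+\alpha)/12,\ 1/3\}.$$
Our upper and lower bounds match up to constants for $\alpha\le1$, and up to a factor $(\log T)^{1/6}$ for $\alpha>1$. The analysis is organized around the gradient threshold idea of Cheung (2019). We freeze what the opponents know, let the resulting discrepancy accumulate up to a threshold, and charge each episode the span of a bias function. No mixing assumption is needed.
\end{abstract}

\section{Introduction}
Regret matching \citep{HartM00} is a basic model of learning in games. A player records, for each pair of actions $j,k$, how much she would have gained on average by playing $k$ whenever she played $j$. If her last action is $j$, she moves to $k$ with probability proportional to the positive part of this regret, and otherwise she stays. When all players do so, the empirical distribution of play approaches the set of correlated equilibria.

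The inertia that makes the rule simple also makes it predictable, and an opponent who reacts quickly can force regret that does not vanish. \citet{Cahn04} showed that the rule is safe against opponents on whom one action of the player has a fading effect. These include oblivious opponents, other regret matchers, smooth fictitious play, and exponential weights with a decaying learning rate. Cahn's theorem is qualitative, and it leaves open what the player is guaranteed after $T$ rounds. We call this the problem of \underline{R}egret \underline{M}atching \underline{w}ith \underline{S}low \underline{O}pponents (RMwSO).

We find the optimal exponent for RMwSO at every polynomial rate of fading. There are three regimes. When one action has influence at least $1/t$, a worst-case opponent chases the player. When the influence is at most $1/t^2$, he does essentially no better than an oblivious opponent. In between, he interleaves long stretches of blind oscillation with occasional feedback, and the exponent is $(2+\alpha)/12$.

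\textbf{Related Literature.} Conditional regret of order $T^{-1/2}$ is attainable against all opponents by playing a stationary distribution of a regret matrix in each round \citep{HartM00,BlumM07}. That is a different procedure from the one studied here. So is the unconditional rule without inertia, which is also called regret matching \citep{AnagnostidesTZPCS25}. Variants with inertia are used for computing equilibria by \citet{ZhangLB22}.

The closest works are \citet{HartM00}, on self-play, and \citet{Cahn04}, on slow opponents. The proof of Hart and Mas-Colell freezes the transition probabilities over blocks, and bounds the growth of the squared cumulative regret in a block of length $v$ at time $t$ by $O(v^3+t\sqrt v)$. Optimizing over $v$ gives the rate $T^{-1/10}$, in a setting where $\alpha=1$. We are aware of no better published rate, and of no matching lower bound, for slow opponents. Our exponent at $\alpha=1$ is $1/4$.

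Our starting point is the work of \citet{Cheung19} on Markov decision processes with global concave rewards. His algorithm holds a gradient fixed until its accumulated distance from the current gradient passes a threshold. Each episode then costs the threshold plus the span of a bias function, even when the chain has several recurrent classes. He also identifies a trade-off: frequent alternation among actions is costly, and rare alternation unbalances the outcomes. We use the first idea in our upper bound and the second in our lower bounds. Regret matching does not plan and has no diameter bound, so the span must be controlled by new arguments.

These arguments draw on Poisson equations for stochastic approximation \citep{BenvenisteMP90}, entropy production \citep{GuoPV88}, cycle decompositions of non-reversible chains \citep{Varadhan95}, and Blaschke products for power-bounded matrices \citep{SzehrRW15}.

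\textbf{Organization of the Paper.} Section \ref{sec:def} defines RMwSO. Section \ref{sec:main} explains the difficulties, describes the threshold decomposition and states the results. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:app} gives applications, and Section \ref{sec:end} records what remains open. The supporting lemmas are proved in the Appendix.

\textbf{Notation.} We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $[m]=\{1,\ldots,m\}$. The norm $\|\cdot\|$ is the maximum norm of a vector and the maximum absolute row sum of a matrix. The Frobenius norm is $\|\cdot\|_2$. The indicator of an event $E$ is $\ind(E)$.

\section{Problem Definition of RMwSO}\label{sec:def}
A player has action set $[m]$, with $m\ge2$. The other players are treated as one opponent with a finite action set $\mathcal Y$. The player's payoff is $u:[m]\times\mathcal Y\to[0,1]$.

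\textbf{Dynamics.} In round $t$ the player chooses $s_t$ and the opponent chooses $y_t$. We write $u_t=u(\cdot,y_t)$ and $\HH_t=(s_q,y_q)_{q\le t}$. The cumulative conditional regrets are
$$D_t(j,k)=\sum_{q=1}^t\ind(s_q=j)\,[u_q(k)-u_q(j)].$$
Fix an inertia parameter $\mu>m-1$. The player starts at a fixed action, labeled $s_1=1$. She draws $s_{t+1}$ from row $s_t$ of the stochastic matrix
\begin{equation}\label{eq:rm}
P_t(j,k)=\frac{D_t(j,k)^+}{\mu t}\quad(k\ne j),\qquad P_t(j,j)=1-\sum_{k\ne j}P_t(j,k).
\end{equation}
Every diagonal entry is at least $a:=1-(m-1)/\mu>0$. The opponent draws $y_{t+1}$ from a distribution $\pi_t(\HH_t)$, which is defined for every history. The two draws are independent given $\HH_t$.

\textbf{Slowness of the Opponent.} We use the following quantitative form of Cahn's condition, with parameters $\alpha,L>0$.
\begin{assumption}\label{ass:slow}
The opponent is \emph{$(\alpha,L)$-slow}: if two histories of length $t$ differ only in one action of the player, their images under $\pi_t$ are within total variation distance $Lt^{-\alpha}$.
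\end{assumption}
The dependence of $\pi_t$ on time and on the opponent's own actions is unrestricted.

\textbf{Regret and Gains.} We measure performance by $\Reg(T):=\|D_T^+\|_2/T$, which is within a factor $m$ of the largest positive average conditional regret. Define the potential and the \emph{gain} of round $t$ by
$$\Phi_t:=\|D_t^+\|_2^2,\qquad G_t:=u_t(s_{t+1})-u_t(s_t).$$

\begin{claim}\label{claim:pot}
For every opponent and all $0\le p<q$,
$$-mq\ \le\ \E\Big[\Phi_q-\Phi_p-2\mu\sum_{t=p+1}^q t\,G_t\ \Big|\ \HH_p\Big]\ \le\ 0 .$$
\end{claim}
\begin{proof}
The function $(x^+)^2$ is convex and has a $2$-Lipschitz derivative. Hence
\begin{equation}\label{eq:scalar}
2x^+g-g^2\le (x^+)^2-((x-g)^+)^2\le 2x^+g .
\end{equation}
Apply this with $x=D_t(s_t,k)$ and $g=u_t(k)-u_t(s_t)$, and sum over $k$ and $t$. By (\ref{eq:rm}), the sum of $x^+g$ over $k$ equals $\mu t\,\E[G_t\mid\HH_t]$.
\end{proof}

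We also use a consequence of summation by parts. If $z_t\in[0,1]$ and $0\le b_p\le\cdots\le b_q$, then
\begin{equation}\label{eq:parts}
\Big|\sum_{t=p}^q b_t(z_{t+1}-z_t)\Big|\le b_q .
\end{equation}

\section{Challenges of RMwSO, and the Threshold Decomposition}\label{sec:main}
\textbf{Challenges.} While the opponent's action is constant, the gains telescope. By Claim \ref{claim:pot}, he therefore creates substantial regret only by alternating among his actions, and each well-timed alternation adds order $t$ to the potential. The question is how many well-timed alternations he can make.

One would like to say that the player's action is nearly stationary for $P_t$, so that her expected gain is nearly zero. But $P_t$ can have several recurrent classes, and its off-diagonal entries vanish together with the regret. The matrix may change before the chain has mixed, and the changes depend on the chain's own path. Moreover, the opponent need not observe the player before each alternation, since he can predict her for a while. The middle regime arises from how long such predictions stay accurate.

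\textbf{Threshold Decomposition.} We divide time into episodes, for the analysis only. In an episode that starts at $t_0$, the \emph{reference opponent} applies $\pi_t$ to the history in which all the player's actions after round $t_0$ are replaced by action $1$. He thus ignores what she does after the episode starts. Let $d_t$ be the total variation distance between the true and the reference distributions of $y_{t+1}$. By Assumption \ref{ass:slow}, $d_t\le L(t-t_0)t_0^{-\alpha}$.

We keep the reference for as long as the accumulated discrepancy $\Psi=\sum_t d_t$ is sure to stay below the threshold $L$, and at most until time doubles. Specifically, put $\gamma:=\min\{\alpha,2\}$ and give the episode length $\ell=\lceil t_0^{\gamma/2}\rceil\le t_0$. Then
\begin{equation}\label{eq:threshold}
\Psi=\sum_{t=t_0}^{t_0+\ell-1}d_t\le \frac{L\,\ell(\ell-1)}{2t_0^{\alpha}}\le L .
\end{equation}
The first episode starts at time $1$, and the last is truncated at $T$.

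\textbf{Main Results.} Define
$$\rho(\alpha)=\begin{cases}\alpha/4,&0<\alpha\le1,\\ (2+\alpha)/12,&1\le\alpha\le2,\\ 1/3,&\alpha\ge2.\end{cases}$$

\begin{theorem}\label{thm:upper}
There is a constant $C=C(m,\mu,\alpha,L)$ such that, for every game, every $(\alpha,L)$-slow opponent and every $T\ge2$,
$$\sqrt{\E[\Reg(T)^2]}\le\begin{cases}C\,T^{-\rho(\alpha)},&\alpha\le1,\\ C\,T^{-\rho(\alpha)}(\log T)^{1/6},&\alpha>1.\end{cases}$$
\end{theorem}

For fixed $\alpha$, the constant is polynomial in $m,\mu,1/a$ and $L$. It does not depend on $\mathcal Y$.

\begin{theorem}\label{thm:lower}
Let $m\ge3$, $\mu>m-1$ and $\alpha>0$. There is $c>0$ such that, for every sufficiently large $T$, some game with $|\mathcal Y|\le8$ and some $(\alpha,1)$-slow opponent satisfy
$$\sqrt{\E[\Reg(T)^2]}\ge c\,T^{-\rho(\alpha)} .$$
For $\alpha\le1$ the game does not depend on $T$. For $\alpha\ge2$ the opponent is oblivious.
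\end{theorem}

\section{Analysis of Regret Matching, with Focus on One Episode}\label{sec:upper}
The main step is to bound the gains in one episode against an opponent who ignores the player. The bound has to hold from every initial state, because it will serve as a bound on the span of a bias function.

\begin{proposition}\label{prop:episode}
Let $1\le\ell\le t_0$, and put $t_1=t_0+\ell$, $\chi=\ell^2/t_0$ and $K=\log(2t_0)$. Start regret matching at the end of round $t_0$ from any action $s_{t_0}$ and any regret matrix $D_{t_0}$ with entries in $[-t_0,t_0]$. Suppose the later payoff vectors $u_t$ are deterministic. Then, for all deterministic $f_t\in[0,1]^m$,
$$\Big|\sum_{t=t_0}^{t_1-1}\E[f_t(s_{t+1})-f_t(s_t)]\Big|\le\GG(t_0,\ell):=C_0\min\big\{1+\chi,\ K+(\chi K)^{1/3}\big\},$$
where $C_0$ is polynomial in $m$ and $1/a$.
\end{proposition}

The Proposition is proved in Section \ref{sec:pfprop}. We first deduce the upper bound.

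\subsection{Proof of Theorem \ref{thm:upper}}
Fix an episode $\{t_0,\ldots,t_1-1\}$ of length $\ell$, and write $\GG=\GG(t_0,\ell)$. For $t_0\le r\le t_1$ and every history $\HH_r$, define the bias
$$V_r(\HH_r):=\E^{\mathsf{ref}}\Big[\sum_{t=r}^{t_1-1}\frac{t}{2t_0}G_t\ \Big|\ \HH_r\Big],$$
where play continues from $\HH_r$ against the reference opponent. His future actions are independent of the player's future randomization. Condition on them, and apply Proposition \ref{prop:episode} from time $r$ with $f_t=(t/2t_0)u_t$. For $r<t_1$ this gives
$$|V_r|\le\GG(r,t_1-r)\le2\GG,$$
and $V_{t_1}=0$.

The quantity $\E[G_r\mid\HH_r]$ is the same for the true and the reference opponent. The two conditional laws of $\HH_{r+1}$ are at total variation distance $d_r$. Therefore
$$\frac r{2t_0}\E[G_r\mid\HH_r]=V_r-\E^{\mathsf{ref}}[V_{r+1}\mid\HH_r]\le V_r-\E[V_{r+1}\mid\HH_r]+4\GG d_r .$$
Summing over the episode and using (\ref{eq:threshold}), we get
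\begin{equation}\label{eq:per_episode}
\sum_{t=t_0}^{t_1-1}t\,\E[G_t]\le 4t_0(1+2L)\,\GG(t_0,\ell).
\end{equation}

At most $2\cdot2^{i(1-\gamma/2)}$ episodes start in $[2^i,2^{i+1})$, and each episode has $\chi\le4t_0^{\gamma-1}$. If $\alpha\le1$, then $\GG=O(1)$. Claim \ref{claim:pot} and (\ref{eq:per_episode}) give $\E[\Phi_T]=O(T^{2-\alpha/2})$. If $\alpha>1$, then $\GG=O((t_0^{\gamma-1}\log 2t_0)^{1/3})$, and they give
$$\E[\Phi_T]=O\big(T^{2-\gamma/2+(\gamma-1)/3}(\log T)^{1/3}\big)=O\big(T^{2-(2+\gamma)/6}(\log T)^{1/3}\big).$$
Since $\Reg(T)^2=\Phi_T/T^2$, the Theorem follows. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:episode}}\label{sec:pfprop}
\textbf{Regularizing the process.} Put $\xi=t_0^{-2}$. Round the payoffs after time $t_0$ down to multiples of $\xi$, and replace $D_t(j,k)^+$ by $\max\{D_t(j,k),\xi\}$ in (\ref{eq:rm}). Along a common sequence of actions, each numerator in (\ref{eq:rm}) changes by at most $t\xi$. Each transition therefore changes by at most $\xi$ in total variation, and the sum in the Proposition changes by at most $2\ell^2\xi\le2$.

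From now on we work with this \emph{regularized process}, and we denote its sum by $\Sigma$. The numerators lie in $[\xi,t]$ and change by at most $1$ per round. Thus the diagonal of $P_t$ is still at least $a$, and
\begin{equation}\label{eq:drift}
\|P_{t+1}-P_t\|\le 4/t_0 .
\end{equation}

We need two lemmas. The first says that the law of a lazy chain travels a bounded distance, however slowly the chain mixes.

\begin{lemma}\label{lemma:span}
There is $H=O(m^4/a)$ such that every $m\times m$ stochastic matrix $P$ with diagonal at least $a$ satisfies $\sum_{n\ge0}\|P^{n+1}-P^n\|\le H$.
\end{lemma}

The second exploits the fact that row $j$ of the regret matrix changes only while $j$ is played.

\begin{lemma}\label{lemma:entropy}
In the regularized process, let $\varphi_t\in\mathbb R^m$ be any function of $t$ and $D_t$, and put $\Delta_t=\varphi_t(s_{t+1})-\varphi_t(s_t)$. For an absolute constant $C_1$,
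$$\sum_{t=t_0}^{t_1-1}|\E[\Delta_t]|\le C_1m^2\Big(\frac Ka\sum_{t=t_0}^{t_1-1}\E[\Delta_t^2]\Big)^{1/2}.$$
\end{lemma}

The Lemmas are proved in Appendices \ref{app:span} and \ref{app:entropy}. We use the first for the motion of the chain on time scales below a parameter $\nu$, and the second for the rest.

\textbf{Decomposing the sum.} Take either $\beta=1$ and $\nu=\ell$, or a real number $\nu\ge1$ and $\beta=1-1/\nu$. In both cases $\sum_{i<\ell}\beta^i\le\nu$. For a matrix $P$ as in Lemma \ref{lemma:span} and $t_0\le t\le t_1$, define
$$\psi_t^P=\sum_{r=t}^{t_1-1}(\beta P)^{r-t}f_r,\qquad h_t^P=(P-I)\psi_t^P .$$
Then $0\le\psi_t^P\le\nu$ and $\|h_t^P\|\le H$. Both vanish at $t=t_1$, and
\begin{equation}\label{eq:poisson}
\psi_t^P=f_t+\beta P\psi_{t+1}^P,\qquad h_t^P=(P-I)f_t+\beta Ph_{t+1}^P .
\end{equation}
Subtracting these recursions for two matrices $P,P'$ and iterating gives
\begin{equation}\label{eq:lip}
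\|\psi_t^P-\psi_t^{P'}\|\le\nu^2\|P-P'\|,\qquad \|h_t^P-h_t^{P'}\|\le\nu(1+H)\|P-P'\| .
\end{equation}
By (\ref{eq:poisson}), the $t$-th term of $\Sigma$ equals $\E[h_t^{P_t}(s_t)-\beta h_{t+1}^{P_t}(s_{t+1})]$. Replace $P_t$ by $P_{t+1}$ in the second summand, using (\ref{eq:drift}) and (\ref{eq:lip}), and telescope. We obtain
\begin{equation}\label{eq:decomp}
|\Sigma|\le H+4(1+H)\frac{\ell\nu}{t_0}+\underbrace{(1-\beta)\sum_{t=t_0}^{t_1-1}\big|\E[h_t^{P_t}(s_t)]\big|}_{(\dagger)} .
\end{equation}
The choice $\beta=1$, $\nu=\ell$ proves the bound $C_0(1+\chi)$.

\textbf{Bounding $(\dagger)$.} Now take $\beta=1-1/\nu$, and put $\varphi_t=\psi_t^{P_t}/\nu\in[0,1]^m$. Then $(1-\beta)h_t^{P_t}=(P_t-I)\varphi_t$, so $(\dagger)=\sum_t|\E[\Delta_t]|$ in the notation of Lemma \ref{lemma:entropy}.

To bound the quadratic variation, put $\bar\varphi_t=\psi_{t+1}^{P_t}/\nu$. By (\ref{eq:poisson}), Lemma \ref{lemma:span} and (\ref{eq:lip}) respectively,
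$$\|\varphi_t-P_t\bar\varphi_t\|\le\frac1\nu,\qquad \|P_t\bar\varphi_t-\bar\varphi_t\|\le\frac H\nu,\qquad \|\bar\varphi_t-\varphi_{t+1}\|\le\frac{4\nu}{t_0}.$$
Let $\delta=(1+H)/\nu+4\nu/t_0$ and $X_t=\varphi_t(s_t)\in[0,1]$. The three bounds imply
$$|\E[X_{t+1}-X_t\mid\HH_t]|\le\delta,\qquad |\Delta_t-(X_{t+1}-X_t)|\le\min\{1,\delta\}.$$
The identity $(X_{t+1}-X_t)^2=X_{t+1}^2-X_t^2-2X_t(X_{t+1}-X_t)$ now gives $\sum_t\E[(X_{t+1}-X_t)^2]\le1+2\ell\delta$. Hence $\sum_t\E[\Delta_t^2]\le2+6\ell\delta$.

Finally, choose $\nu=zt_0/\ell\ge1$ with $z=1+(\chi K)^{1/3}$. Then $\ell\nu/t_0=z$ and $\ell/\nu=\chi/z$. Inequality (\ref{eq:decomp}) and Lemma \ref{lemma:entropy} yield
$$|\Sigma|=O\Big(z+\sqrt{K(1+\chi/z+z)}\Big)=O(z+K),$$
where the last step uses $\chi K\le z^3$. The hidden constants are polynomial in $m$ and $1/a$, and the Proposition is proved. \hfill$\blacksquare$

\section{Matching Lower Bounds}\label{sec:lower}
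In this Section we prove Theorem \ref{thm:lower}. The horizon $T$ is sufficiently large throughout. We set
$$w=\mu T,\qquad \ell=\lceil T^{\gamma/2}\rceil,\qquad T_0=3\lfloor T/4\rfloor,\qquad T_1=T_0+\lfloor T/8\rfloor .$$

\textbf{Columns.} Actions $4,\ldots,m$ always pay $0$, so they are never played. Indices in $\{1,2,3\}$ are taken modulo $3$. We describe an action of the opponent by a \emph{column} $g\in[-1,1]^3$ whose entries sum to zero. It stands for the payoff vector with $u(j+1)-u(j)=g_j$ and $\min_{j\le3}u(j)=0$, whose entries lie in $[0,1]$.

Write $x_j(t)=D_t(j,j+1)$. Playing $j$ against $g$ adds $g_j$ to $x_j$, and adds $-g_{j-1}$ to the backward regret $D(j,j-1)$. After round $T_1$ the opponent plays the zero column, so $\Phi_T=\Phi_{T_1}$.

\textbf{Preparation.} The opponent first plays the columns $(0,-1,1)$, $(1,0,-1)$ and $(-1,1,0)$, for $\lfloor T/4\rfloor$ rounds each. The player stays at $1$ during the first block. In the second block $x_1$ grows by one per round until she moves to $2$, where she stays. In the third block she moves in the same way to $3$.

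Each of the two moves takes more than $R=\lceil2\sqrt w\rceil$ rounds with conditional probability at most $\prod_{i\le R}(1-i/w)\le e^{-2}$. Hence, with probability at least $1/2$, at time $T_0$ we have $0\le x_j\le R$ for all $j$, and all three backward regrets are at most $-\lfloor T/4\rfloor+2R\le-T/8$.

We condition on such a history from now on, which loses at most a factor $2$ in $\E[\Phi_T]$. Up to time $T_1$ the player then moves only along the cycle $1\to2\to3\to1$. She leaves $j$ only if $x_j>0$, and $x_j$ is frozen while she is away. Consequently,
\begin{equation}\label{eq:stuck}
x_j(t)<0\quad\Longrightarrow\quad s_t=s_{t+1}=j .
\end{equation}
With $I_j(t)=\ind(s_t=j,\,s_{t+1}=j+1)$, we also have
\begin{equation}\label{eq:hazard}
\E[\mu t\,I_j(t)\mid\HH_t]=x_j(t)^+\,\ind(s_t=j),\qquad w/2\le\mu t\le w .
\end{equation}

\textbf{Feedback Phases.} For a scale $0<\kappa\le1/3$, we define two kinds of phases.
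\begin{itemize}
\item Phase I plays the column $\kappa(1,-3,2)$, and its \emph{target} is action $2$.
\item Phase II plays the column $\kappa(-2,1,1)$, and its target is action $1$.
\end{itemize}
Let $N$ be the number of rounds of the current phase that the player has spent at the target. After each round, the phase ends with probability $\min\{1,(N-\ell)^+/\ell^2\}$. A completed phase has $N>\ell$. Once $N\ge2\ell$, each round ends the phase with probability at least $1/\ell$. So the final value of $N$ has expectation at most $3\ell$, given the history at the start of the phase.

This rule is the only way in which our opponents depend on the player. Their position in the schedule is determined by their own past actions. If those actions do not fit the schedule, they play the zero column. Changing one action of the player changes $N$ by at most one, so the opponents are $(\gamma,1)$-slow.

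\subsection{Proof of Theorem \ref{thm:lower} for $\alpha\le1$}
Take $\kappa=1/3$, and alternate Phases I and II during rounds $T_0+1,\ldots,T_1$. Let $M$ be the number of phases started. As in Claim 3.1 of \citet{Cheung19}, we show that both few and many alternations lead to regret.

\textbf{Few alternations.} Suppose $\E[M]\le T/(200\ell)$. The sum $x_1+x_2+x_3$ falls by at most $1$ in a round at the target, and rises by at least $1/3$ in any other round. The expected number of rounds at the target is at most $3\ell\,\E[M]$. Thus
$$\sqrt{3\,\E[\Phi_T]}\ge\E\Big[\sum_jx_j(T_1)\Big]\ge\frac{\lfloor T/8\rfloor}3-4\ell\,\E[M]\ge\frac T{50}.$$

\textbf{Many alternations.} Suppose $\E[M]>T/(200\ell)$. In each completed pair of Phases I and II, the player visits $2$ and later $1$, so she moves from $3$ to $1$. Hence $\sum_tI_3(t)\ge(M-2)/2$. Both phases have $g_3\ge1/3$. By (\ref{eq:scalar}) and (\ref{eq:hazard}),
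$$\E[\Phi_T]\ge\E[(x_3(T_1)^+)^2]\ge\frac w3\cdot\frac{\E[M]-2}2-T=\Omega(T^2/\ell).$$

In both cases $\E[\Reg(T)^2]=\Omega(T^{-\alpha/2})$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower} for $\alpha>1$}\label{sec:pump}
Feedback is now too slow to be used at every alternation. Let $\theta>0$ be a sufficiently small absolute constant. Here and in Appendix \ref{app:lower}, $C$ denotes absolute constants that do not depend on $\theta$. Set
$$B=\lceil(w\ell)^{1/3}\rceil,\qquad n=\lfloor\theta^2B^2/w\rfloor,\qquad \kappa=\theta B/\ell,\qquad M=\max\{1,\lfloor\theta^2T/\ell\rfloor\}.$$
Since $\gamma>1$, we have $n\to\infty$, $\kappa\to0$ and $R/B\to0$ as $T\to\infty$.

A \emph{pump} plays the columns $\sigma_t\,(\frac12,-1,\frac12)$. The signs $\sigma_t$ repeat the following pattern $n$ times: $+1$ for $B$ rounds, $-1$ for $2B$ rounds, and $+1$ for $B$ rounds. A pump lasts $4nB\le8\theta^2\ell$ rounds, and consists of $2n+1$ \emph{stretches} on which the column is constant. A \emph{reset} is a Phase I followed by a Phase II, and consists of two stretches.

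From round $T_0+1$ on, the opponent plays $M$ pumps separated by resets, and then the zero column. The schedule is cut off at $T_1$. For $\alpha\ge2$ we have $\ell=T$ and $M=1$, so there is no reset and the opponent is oblivious. He is therefore $(\alpha,1)$-slow for every $\alpha>1$.

Call a pump that starts in round $p+1$ \emph{ready} if
$$|x_1(p)|\le B/100,\qquad 0\le x_2(p)\le B/100,\qquad x_3(p)\ge0 .$$
Call it \emph{good} if it is completed and its gains $G_t$ sum to at least $n-1$. Readiness puts no upper bound on $x_3$, and this is where the regret accumulates.

\begin{lemma}\label{lemma:pump}
Suppose a ready pump starts in round $p+1$, with $p+4nB\le T_1$. Given $\HH_{p+1}$, it is good with probability at least $1-C\theta^2$.
\end{lemma}

\begin{lemma}\label{lemma:reset}
The expected number of pumps that start without being ready is at most $C\theta M$. With probability at least $1-C\theta$, all $M$ pumps are completed by time $T_1$.
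\end{lemma}

The Lemmas are proved in Appendix \ref{app:lower}. Together they show that the expected number of good pumps is at least $(1-C\theta)M$.

By (\ref{eq:parts}), every stretch contributes at least $-T$ to $\sum_ttG_t$. So every pump contributes at least $-3nT$, and every reset at least $-2T$. For a good pump starting in round $p+1$, write $t=p+(t-p)$ and apply (\ref{eq:parts}) to the weights $t-p$ on each stretch. Its contribution is at least
$$(n-1)T/2-(2n+1)\cdot8\theta^2T\ge nT/4 .$$
For small $\theta$ and large $T$, it follows that $\E[\sum_{t=T_0+1}^{T_1}tG_t]\ge MnT/8$. We have $M\ge\theta^2T/(2\ell)$ and $n=\Omega((\ell^2/T)^{1/3})$. Claim \ref{claim:pot} then gives
$$\E[\Phi_T]\ge\frac{\mu MnT}4-mT=\Omega\big(T^{5/3}\ell^{-1/3}\big)=\Omega\big(T^{2-(2+\gamma)/6}\big).$$
This completes the proof of Theorem \ref{thm:lower}. \hfill$\blacksquare$

\section{Applications of RMwSO}\label{sec:app}
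We list some opponents covered by Theorem \ref{thm:upper}. All have payoffs in $[0,1]$.

\textbf{Exponential Weights.} Suppose the opponent uses exponential weights with learning rate $\eta_t=ct^{-\alpha}$. Changing one action of the player changes each of his cumulative payoffs by at most $1$, and each of his probabilities by a factor of at most $e^{2\eta_t}$. He is therefore $(\alpha,2c)$-slow. The usual tuning $\alpha=1/2$ gives the player regret $O(T^{-1/8})$. Logit fictitious play at a fixed temperature has $\alpha=1$, and gives $O(T^{-1/4})$.

\textbf{Mixed Populations.} Changing one action of the player changes each cumulative regret of another player by at most $2$. Hence a regret matching opponent is $(1,2)$-slow. The constants $L$ add up over opponents who randomize independently. In any fixed population of regret matchers, logit fictitious players and oblivious players, each regret matcher thus has regret $O(T^{-1/4})$. Theorem \ref{thm:lower} concerns the whole class of slow opponents, and we do not claim that these rates are tight for a particular population.

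\textbf{Oblivious Environments.} Against a payoff sequence fixed in advance, the worst-case regret for $m\ge3$ lies between $cT^{-1/3}$ and $CT^{-1/3}(\log T)^{1/6}$. Inertia therefore has a polynomial cost, relative to $T^{-1/2}$, even when nobody reacts to the player.

\section{Concluding Remarks}\label{sec:end}
We have determined the worst-case exponent of regret matching against $(\alpha,L)$-slow opponents for every $\alpha>0$. The following questions remain.

\textbf{The Logarithm.} For $\alpha>1$ our bounds differ by a factor $(\log T)^{1/6}$. It comes from bounding an entropy by the logarithm of the number of reachable regret matrices, and we do not know whether it is needed.

\textbf{Two Actions.} The lower bounds use a third action to store regret. Theorem \ref{thm:upper} holds for $m=2$, but it may not be tight there.

\textbf{Almost Sure Rates.} Our results concern the second moment at a given horizon, and the hard opponent depends on that horizon. We have not determined the almost sure rate against a single opponent.

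\appendix

\section{Proofs for the Upper Bound}

\subsection{Auxiliary results}
We use three classical results.

\begin{theorem}[\citealp{DmitrievD46,KelloggS78}]\label{thm:dd}
Every eigenvalue $\lambda$ of an $m\times m$ stochastic matrix, $m\ge2$, satisfies $|\mathrm{Im}\,\lambda|\le(1-\mathrm{Re}\,\lambda)\cot(\pi/m)$.
\end{theorem}

\begin{theorem}[Hardy's inequality, see \citealp{Duren70}]\label{thm:hardy}
If $f(z)=\sum_{n\ge0}c_nz^n$ is analytic in a neighborhood of the closed unit disc, then $\sum_{n\ge0}|c_n|/(n+1)$ is at most $\pi$ times the mean of $|f|$ on the unit circle.
\end{theorem}

\begin{theorem}[Markov chain tree theorem, see \citealp{AnantharamT89}]\label{thm:tree}
The stationary probability of a state $j$ in a finite irreducible chain is proportional to the sum, over spanning trees directed towards $j$, of the product of the transition probabilities on the edges of the tree.
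\end{theorem}

\subsection{Proof of Lemma \ref{lemma:span}, which bounds the span}\label{app:span}
Let $\lambda$ be an eigenvalue of $P$. By Gershgorin's theorem $|\lambda-a|\le1-a$, which rearranges to $1-|\lambda|^2\ge2a(1-\mathrm{Re}\,\lambda)$. By Theorem \ref{thm:dd}, $1-\mathrm{Re}\,\lambda\ge|1-\lambda|\sin(\pi/m)\ge2|1-\lambda|/m$. Hence
\begin{equation}\label{eq:stolz}
|1-\lambda|\le\frac m{2a}(1-|\lambda|).
\end{equation}
In particular, $1$ is the only eigenvalue on the unit circle. As the powers of $P$ are bounded, $P^\infty=\lim_nP^n$ exists. Put $A=P-P^\infty$. Then $A^n=P^n-P^\infty$ for $n\ge1$, so $\|A^n\|\le2$ for all $n\ge0$. The eigenvalues $\lambda_1,\ldots,\lambda_m$ of $A$ are those of $P$, with each $1$ replaced by $0$. They lie in the open unit disc and satisfy (\ref{eq:stolz}).

Define the Blaschke products and the Takenaka--Malmquist functions
$$b_k(z)=\prod_{i\le k}\frac{z-\lambda_i}{1-\bar\lambda_iz},\qquad e_k(z)=\frac{\sqrt{1-|\lambda_k|^2}}{1-\bar\lambda_kz}\,b_{k-1}(z).$$
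A direct computation gives
$$b_{k-1}(z)\overline{b_{k-1}(\zeta)}-b_k(z)\overline{b_k(\zeta)}=(1-z\bar\zeta)\,e_k(z)\overline{e_k(\zeta)} .$$
Sum over $k$ and substitute $z=A$. By the Cayley--Hamilton theorem $b_m(A)=0$, so $(I-\bar\zeta A)^{-1}=\sum_ke_k(A)\overline{e_k(\zeta)}$ for $|\zeta|<1$. Writing $e_k(z)=\sum_ne_{k,n}z^n$ and comparing coefficients, we get $A^n=\sum_k\overline{e_{k,n}}\,e_k(A)$.

Let $|f|_1$ be the sum of the absolute values of the Taylor coefficients of $f$. This norm is submultiplicative, and $\|f(A)\|\le2|f|_1$. Therefore
$$\sum_{n\ge1}\|P^{n+1}-P^n\|\le2\sum_{k=1}^m|e_k|_1\,|(1-z)e_k|_1 .$$
On the unit circle, each factor of $b_k$ has modulus $1$, and the modulus of its derivative is a Poisson kernel, of mean $1$. Theorem \ref{thm:hardy} applied to $b_k'$ thus gives $|b_k|_1\le1+\pi m$. In addition,
$$\Big|\frac1{1-\bar\lambda_kz}\Big|_1=\frac1{1-|\lambda_k|},\qquad \Big|\frac{1-z}{1-\bar\lambda_kz}\Big|_1=1+\frac{|1-\lambda_k|}{1-|\lambda_k|}\le1+\frac m{2a}.$$
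Since $\|P-I\|\le2$, the Lemma holds with $H=2+4m(1+\pi m)^2(1+m/(2a))$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lemma:entropy}, which bounds the drift by entropy}\label{app:entropy}
For a regret matrix $D$, let $W_D(j)$ be the sum, over spanning trees on $[m]$ directed towards $j$, of the product of $\max\{D(i,k),\xi\}$ over the edges $(i,k)$ of the tree. It has three properties.
\begin{itemize}
\item[(i)] When $D_t=D$, the vector $W_D$ is invariant for $P_t$, by Theorem \ref{thm:tree}.
\item[(ii)] $W_D(j)$ does not depend on row $j$ of $D$, since no edge of such a tree leaves $j$.
\item[(iii)] Any two values of $W$ that arise in the episode have ratio at most $(2t_0/\xi)^{m-1}$.
\end{itemize}

\textbf{The entropy budget.} Let $p_t(D,j)=\Pr[D_t=D,\,s_t=j]$, and define
$$J_t=\sum_{D,j}p_t(D,j)\log\frac{p_t(D,j)}{W_D(j)} .$$
The law $p_{t_0}$ is a point mass. The entries of $D_{t_1}-D_{t_0}$ are multiples of $\xi$ in $[-\ell,\ell]$, so $p_{t_1}$ has at most $m(2\ell/\xi+1)^{m^2}$ atoms. Together with (iii), this gives
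\begin{equation}\label{eq:budget}
J_{t_0}-J_{t_1}=O(m^2K).
\end{equation}

\textbf{The entropy spent in one round.} Fix $t$, and let $q(D,k)=\Pr[D_t=D,\,s_{t+1}=k]$. Since $u_{t+1}$ is deterministic, the map $(D_t,s_{t+1})\mapsto(D_{t+1},s_{t+1})$ is deterministic and injective, and it changes only row $s_{t+1}$. By (ii),
$$J_{t+1}=\sum_{D,k}q(D,k)\log\frac{q(D,k)}{W_D(k)} .$$
For each value $D$ of $D_t$, put
$$r_j=\sqrt{p_t(D,j)/W_D(j)},\qquad r'_k=\sqrt{q(D,k)/W_D(k)},\qquad F_{jk}=W_D(j)P_t(j,k),$$
where the dependence on $D$ is suppressed. By (i), the row sums and the column sums of $F$ both equal $W_D$. So $F_{jk}r_j^2$ and $F_{jk}(r'_k)^2$ are both probability distributions on triples $(D,j,k)$, and the first is the law of $(D_t,s_t,s_{t+1})$. Relative entropy dominates the squared Hellinger distance, so
$$J_t-J_{t+1}=\sum_{D,j,k}F_{jk}r_j^2\log\frac{r_j^2}{(r'_k)^2}\ge\sum_{D,j,k}F_{jk}(r_j-r'_k)^2 .$$
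The terms with $j=k$ alone show that $\sum_{D,k}W_D(k)(r_k-r'_k)^2\le(J_t-J_{t+1})/a$. Using $(r_j-r_k)^2\le2(r_j-r_k')^2+2(r_k'-r_k)^2$, we obtain
\begin{equation}\label{eq:dirichlet}
\mathcal E_t:=\sum_{D,j,k}F_{jk}(r_j-r_k)^2\le\frac4a(J_t-J_{t+1}).
\end{equation}

\textbf{From entropy to drift.} We have $\E[\Delta_t]=\sum_{D,j,k}F_{jk}r_j^2(\varphi_t(k)-\varphi_t(j))$. For each $D$, the off-diagonal part of $F$ is a circulation. It is therefore a non-negative combination of indicators of simple directed cycles.

Fix one such cycle, and let $r_*$ be the minimum of $r$ on it. In the next display, all sums run over the edges $(j,k)$ of the cycle, and $\delta_{jk}=\varphi_t(k)-\varphi_t(j)$. We have $\sum\delta_{jk}=0$, and $2(r_i-r_*)\le\sum|r_j-r_k|$ at every vertex $i$ of the cycle. Hence
\begin{align*}
\Big|\sum r_j^2\delta_{jk}\Big|&=\Big|\sum(r_j^2-r_*^2)\delta_{jk}\Big|\le\sum2(r_j-r_*)\,r_j|\delta_{jk}|\\
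&\le\Big(\sum|r_j-r_k|\Big)\Big(\sum r_j|\delta_{jk}|\Big)\le m\Big(\sum(r_j-r_k)^2\Big)^{1/2}\Big(\sum r_j^2\delta_{jk}^2\Big)^{1/2}.
\end{align*}
Summing over cycles and over $D$ by the Cauchy--Schwarz inequality gives $|\E[\Delta_t]|\le m(\mathcal E_t\,\E[\Delta_t^2])^{1/2}$. A further application of Cauchy--Schwarz over $t$, with (\ref{eq:budget}) and (\ref{eq:dirichlet}), proves the Lemma. \hfill$\blacksquare$

\section{Proofs for the Lower Bound}\label{app:lower}
We keep the setting of Section \ref{sec:pump}. Both Lemmas rely on the following bookkeeping for the quantities $U_c(t)=\sum_{j=1}^3c_j(x_j(t)^+)^2$, where $c\in[-2,2]^3$.

\begin{claim}\label{claim:book}
Let $g(t)$ be the column played in round $t$, and put
$$\zeta_t=2\sum_jc_jg_j(t)\big[x_j(t)^+\ind(s_t=j)-\mu tI_j(t)\big].$$
Then $\E[\zeta_t\mid\HH_t]=0$ and $\E[\zeta_t^2\mid\HH_t]\le16w^2\Pr[s_{t+1}\ne s_t\mid\HH_t]$. If $g(t)=g$ for all $t$ in an interval $(p,q]\subseteq(T_0,T_1]$, then
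$$\Big|U_c(q)-U_c(p)-2(c^\top g)\sum_{t=p+1}^q\mu tI_1(t)-\sum_{t=p+1}^q\zeta_t\Big|\le9w .$$
\end{claim}
\begin{proof}
The moment bounds follow from (\ref{eq:hazard}). By (\ref{eq:scalar}), the increment of $U_c$ in round $t$ is $\zeta_t+2\sum_jc_jg_j\mu tI_j(t)$, up to an error of at most $2$. These errors total at most $T/4\le w$. Next, $I_{j-1}(t)-I_j(t)=\ind(s_{t+1}=j)-\ind(s_t=j)$. By (\ref{eq:parts}), $|\sum_t\mu t(I_j(t)-I_1(t))|\le w$ for $j=2,3$. Replacing $I_2$ and $I_3$ by $I_1$ therefore costs at most $8w$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:pump}, on a single pump}
Call a round $t$ of the pump \emph{regular} if
$$x_1(t)\le B/10,\qquad x_2(t)\le B/10,\qquad |x_3(t)^+-x_3(p)|\le B/10 .$$

\textbf{If all rounds are regular, the pump is good.} Whatever the player does in round $t$, the quantity $2x_1-x_2+2x_3$ changes by exactly $\sigma_t$. Put $Z_t=\sum_{q=p+1}^t\sigma_q$. Since the pump is ready,
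$$\big|2x_1(t)-x_2(t)+2(x_3(t)-x_3(p))-Z_t\big|\le0.03B .$$
At a peak, where $Z_t=B$, regularity forces $x_2(t)<0$. So $s_{t+1}=2$ by (\ref{eq:stuck}). At a trough, where $Z_t=-B$, regularity forces $x_1(t)<0$ or $x_3(t)<0$. So $s_{t+1}\ne2$.

On actions $1,2,3$, the two columns of the pump have payoff vectors $v=(\frac12,1,0)$ and $1-v$. Hence $G_t=\sigma_t(v(s_{t+1})-v(s_t))$. There are $n$ peaks and $n$ troughs, and telescoping gives
$$\sum_tG_t\ge2\sum_{t\text{ peak}}v(s_{t+1})-2\sum_{t\text{ trough}}v(s_{t+1})-1\ge n-1 .$$

\textbf{All rounds are regular with high probability.} Let $\tau$ be the first irregular round, or the last round of the pump if there is none. Consider
$$U=2(x_1^+)^2+(x_2^+)^2,\qquad U'=(x_3^+)^2-(x_1^+)^2 .$$
Their weights $(2,1,0)$ and $(-1,0,1)$ are orthogonal to the columns of the pump. By Claim \ref{claim:book}, the change of each between times $p$ and $\tau$ equals the corresponding sum $\sum_{t=p+1}^\tau\zeta_t$, up to an error of at most $9w(2n+1)\le27\theta^2B^2$.

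In each round up to $\tau$, a move out of action $1$ has probability at most $(B/10+1)/(w/2)\le B/w$. The player moves around a cycle of length three, so the expected total number of moves is at most $12nB^2/w+2$. Each of the two stopped martingales thus has second moment at most $CwnB^2\le C\theta^2B^4$.

By Chebyshev's inequality, for small $\theta$, with probability at least $1-C\theta^2$ both $U$ and $U'$ change by at most $B^2/1000$. On this event $U(\tau)\le0.0013B^2$ and $|(x_3(\tau)^+)^2-x_3(p)^2|\le0.002B^2$. Since $|y-z|^2\le|y^2-z^2|$ for $y,z\ge0$, round $\tau$ is regular. So there is no irregular round. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lemma:reset}, on the resets}
The first pump is ready, because $R\le B/100$. The pumps together last at most $8\theta^2M\ell\le8\theta^2T$ rounds. This settles the case $M=1$. Assume now that $M\ge2$, so that $M\ell\le\theta^2T$.

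\textbf{The regrets seen during resets are small.} Let $S_i$ be the sum of $x_{s_t}(t)^+$ over the rounds of the $i$-th reset. Apply Claim \ref{claim:book} with $c=(2,1,0)$ to each of the at most $5Mn$ stretches of pumps and resets. We have $c^\top g=0$ in pumps and $c^\top g\le-\kappa$ in resets. Also $U_c\ge0$ and $U_c(T_0)\le3R^2\le27w$. Hence
$$2\kappa\,\E\Big[\sum_{t\text{ in a reset}}\mu tI_1(t)\Big]\le CwMn .$$
As in the proof of the Claim, the corresponding sums for $I_2$ and $I_3$ exceed the sum for $I_1$ by at most $w$ per phase. By (\ref{eq:hazard}),
\begin{equation}\label{eq:S}
\E\Big[\sum_iS_i\Big]\le\frac{CwMn}\kappa\le C\theta MB\ell .
\end{equation}

\textbf{Most pumps are ready.} Suppose reset $i$ is completed in round $p$. Let $N_i$ be the number of rounds at the target in its Phase II.

In Phase I the player visits action $2$, and at that time $x_1,x_3\ge0$ by (\ref{eq:stuck}). In Phase II she visits action $1$, and at that time $x_2\ge0$. The signs of the two columns then imply
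$$x_1(p)\ge-2\kappa N_i,\qquad x_2(p)\ge0,\qquad x_3(p)\ge0 .$$

During Phase II, $x_1$ does not increase and action $1$ is played more than $\ell$ times. So $x_1(p)\le S_i/\ell$. In the same way, $x_2\le S_i/\ell$ at the end of Phase I. By (\ref{eq:scalar}), $(x_2^+)^2$ grows by at most $2\kappa S_i$ during Phase II. So $x_2(p)\le S_i/\ell+\sqrt{2\kappa S_i}$.

For small $\theta$, the next pump is therefore ready whenever $S_i\le B\ell/1000$ and $2\kappa N_i\le B/100$. Recall that $\kappa N_i$ has expectation at most $3\kappa\ell=3\theta B$. Markov's inequality and (\ref{eq:S}) prove the first assertion.

\textbf{The resets are short.} We count the rounds of resets up to time $T_1$ in four groups.
\begin{itemize}
\item \emph{Rounds at the target.} Their number $N_{\mathrm{tot}}$ has expectation at most $6M\ell$.
\item \emph{Other rounds with $x_{s_t}(t)>\kappa\ell$.} There are at most $\sum_iS_i/(\kappa\ell)$ of them. By (\ref{eq:S}), this has expectation at most $CM\ell$.
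\item \emph{Other rounds with $0\le x_{s_t}(t)\le\kappa\ell$.} Within a phase, each play of an action $j$ other than the target raises $x_j$ by at least $\kappa$. So there are at most $2(\ell+1)$ such rounds per phase.
\item \emph{Other rounds with $x_{s_t}(t)<0$.} Each of them lowers the deficit $\sum_jx_j^-$ by at least $\kappa$.
\end{itemize}
To count the last group, note that the deficit starts at zero. Within resets it rises only in rounds at the target, by at most $3\kappa$ each. Over a completed pump it rises by at most $B$. Indeed, suppose $x_j<0$ at the end of the pump. By (\ref{eq:stuck}), $j$ is the only such index, and the player has been at $j$ since the last time $x_j$ was non-negative, or since the pump began. Over those rounds the signs $\sigma_t$ sum to at most $B$ in absolute value. The last group thus has at most $3N_{\mathrm{tot}}+MB/\kappa=3N_{\mathrm{tot}}+M\ell/\theta$ rounds.

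Altogether, the expected number of rounds in resets is at most $CM\ell/\theta\le C\theta T$. If the schedule is unfinished at time $T_1$, this number is at least $\lfloor T/8\rfloor-8\theta^2T\ge T/10$. Markov's inequality proves the second assertion. \hfill$\blacksquare$

\end{document}
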